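\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{Definition}{\textbf{Definition}}
\newtheorem{assum}{\textbf{Assumption}}
\newtheorem{rmk}{\textbf{Remark}}

\title{\LARGE \bf A Linear Proof of Almost Global Stability for a\\ Nonlinear Visual-Inertial Odometry Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the stability analysis of the Visual-Inertial Odometry (VIO) observer of Boughellaba, Tayebi, Forbes, and Berkane. Their main theorem states that the reduced-attitude and translational errors are almost globally asymptotically stable. It assumes exact, bias-free measurements, a uniformly observable translational system with bounded continuous coefficients, and bounded, uniformly positive-definite Riccati weights. We give a simpler proof under the same assumptions. When the attitude error is represented by a quaternion of unconstrained length, its dynamics are exactly linear. A single variation-of-constants estimate then gives both stability and convergence. For each initial translational error, the initial quaternions from which convergence fails lie in the kernel of a linear map of rank two. The proof needs no input-to-state stability theory, no Lyapunov function for the attitude, no invariance principle or Barbalat lemma, and no analysis of the undesired equilibrium.
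\end{abstract}

\section{Introduction}
A vehicle without access to satellite positioning can estimate its motion by combining a camera with an inertial measurement unit (IMU). This task is known as Visual--Inertial Odometry (VIO). Estimators that linearize the error dynamics generally come with local guarantees. In contrast, Boughellaba \textit{et al.}~\cite{BTFB} designed a geometric observer whose observable errors converge from almost every initial condition, given exact measurements and uniform observability. Its error system is a cascade, in which a linear time-varying translational subsystem with a Riccati gain drives a nonlinear attitude subsystem.

The translational subsystem is handled by a classical argument. The difficulty lies in the attitude subsystem, which has an undesired equilibrium and a time-varying input. One must show that this input cannot steer a set of initial conditions of positive measure to the wrong equilibrium. The earlier proofs known to us work on the sphere, where they study the two equilibria separately.

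In this work, we remove the nonlinearity by an exact change of representation. The attitude error is the rotation associated with a quaternion $q\in\mathbb R^4$ satisfying
\begin{equation*}
    \dot q=\bigl(-\kappa\Pi+F(t)\bigr)q,
\end{equation*}
where $\kappa>0$, $\Pi$ is a constant orthogonal projection, and $F(t)$ decays with the translational error. Every solution has a limit, which depends linearly on $q(0)$, and the reduced attitude converges to its desired value whenever this limit is nonzero. Almost global convergence thus follows from a dimension count. This proves \cite[Theorem~1]{BTFB} under its original assumptions, using only quaternion multiplication, elementary facts about differential equations, and Fubini's theorem. No lemma of \cite{BTFB} is invoked, and the one Riccati bound that we need is proved as well.

\section{Related Work}

\subsection{Almost Global Stability of Cascaded Observers}
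The attitude correction in \cite{BTFB} is a single-vector complementary filter of the type introduced by Mahony \textit{et al.}~\cite{Mahony}. The analysis in \cite{BTFB} first treats the unforced attitude system with two Lyapunov functions. It then linearizes at the undesired equilibrium and establishes ultimate boundedness, in order to apply the almost global input-to-state stability (ISS) results of Angeli and Praly~\cite{Angeli}. The measure-zero conclusion comes from those results. Earlier, Benallegue \textit{et al.}~\cite{Benallegue} analyzed a two-stage tilt estimator with the same second stage but autonomous error dynamics.

The closest work, and the simplest earlier argument that we know, is due to Bouazza \textit{et al.}~\cite[Theorem~1]{Bouazza}. They consider an optical-flow observer with the same attitude error equation, and their proof, which avoids ISS, carries over to \cite{BTFB}. It consists of three nonlinear arguments. A composite Lyapunov function gives local stability. An integrability argument and Barbalat's lemma show that each trajectory approaches one of the two poles. Finally, an equation for the distance between two trajectories shows that at most one approaches the wrong pole for each initial translational error. They also deduce convergence to a constant yaw offset. We follow them in fixing the initial translational error and concluding with Fubini's theorem. Our contribution is to replace the three nonlinear arguments with one linear estimate.

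\subsection{Linear Structure in Attitude Dynamics}
The representation used here has classical roots. Davenport's method expresses a vector-alignment cost as a quadratic form in the quaternion~\cite{Shuster}, and the gradient flow of a quadratic form on a sphere is a normalized linear flow~\cite{Helmke}. Mitikiri and Mohseni~\cite{Mitikiri} related quaternion formulas for single-vector alignment to the complementary filter. Closed-form solutions of unforced attitude dynamics were obtained by Berkane and Tayebi~\cite{Berkane} and by Markdahl \textit{et al.}~\cite{Markdahl}. In synchronization theory, the corresponding forced equation on a sphere is known to evolve by M\"obius transformations~\cite{Lipton}. Our estimate for the linear equation is an elementary instance of the theory of integrable perturbations associated with Levinson~\cite{Levinson}. We claim none of these ingredients as new, only their use in proving the cascade theorem.

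Section~\ref{s:pre} collects the notation, and Section~\ref{s:prob} describes the error system. Section~\ref{s:main} derives the linear representation and states the theorem. Section~\ref{s:con} gives concluding remarks, and the appendices complete the proofs.

\section{Preliminaries}\label{s:pre}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its induced operator norm, $I$ for the identity, and $\mathbb{SO}(3)$ for the rotation group. For $u,w\in\mathbb R^3$, we set $[w]_\times u=w\times u$. The gravity vector $g\in\mathbb R^3$ is constant and nonzero, $e:=g/\|g\|$ is its direction, and $\mathbb S^2_g$ is the sphere of radius $\|g\|$ centered at the origin.

\subsection{Quaternions}
We identify the quaternions with $\mathbb R^4=\mathbb R\oplus\mathbb R^3$, and vectors in $\mathbb R^3$ with quaternions of zero real part. The unit quaternions form the sphere $\mathbb S^3$. The quaternion product, written by juxtaposition, satisfies $\|ab\|=\|a\|\|b\|$ and
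\begin{equation}\label{eq:prod}
    uw=-u^\top w+u\times w,\qquad u,w\in\mathbb R^3.
\end{equation}
Each $q\neq0$ defines a rotation $\mathcal R(q)$ by $\mathcal R(q)u=quq^{-1}$, and every rotation is obtained from some $q\in\mathbb S^3$. Along a curve $q(t)\neq0$, put $a=q^{-1}\dot q$. The derivative of $quq^{-1}$ is $q(au-ua)q^{-1}$, so \eqref{eq:prod} gives
\begin{equation}\label{eq:kin}
    \tfrac{d}{dt}\mathcal R(q)=\mathcal R(q)[w]_\times,
\end{equation}
where $w$ is the vector part of $2q^{-1}\dot q$. We also define
\begin{equation}\label{eq:Pi}
    \Pi q:=\tfrac12(q+eqe).
\end{equation}
Since $e^2=-1$ and $e$ anticommutes with the vectors orthogonal to it, $\Pi$ is the orthogonal projection of $\mathbb R^4$ onto the plane of those vectors. Its kernel is $\operatorname{span}\{1,e\}$.

\subsection{Uniform Observability and Continuous Riccati Equation}
Let $A(t)\in\mathbb R^{N\times N}$ and $C(t)\in\mathbb R^{m\times N}$, and let $\Phi$ be the transition matrix of $A$.

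\begin{Definition}
    We call $(A,C)$ uniformly observable when, for some $\delta,\mu>0$ and every $s\geq0$,
    \begin{equation*}
        G(s):=\int_s^{s+\delta}\!\Phi(\tau,s)^\top C(\tau)^\top C(\tau)\Phi(\tau,s)\,d\tau\geq\delta\mu I.
    \end{equation*}
\end{Definition}

The Continuous Riccati Equation (CRE) with symmetric weights $Q(t)$ and $V(t)$ is
\begin{equation}\label{eq:cre}
    \dot P=AP+PA^\top-PC^\top Q^{-1}CP+V,
\end{equation}
with a fixed initial value $P(0)=P(0)^\top>0$. The weights are prescribed measurable functions of time. If they are discontinuous, differential relations are understood almost everywhere.

\section{Problem Statement}\label{s:prob}

\subsection{Error system}
Fix a trajectory of a rigid body with attitude $R$, position $p$, and velocity $v$, which observes static landmarks $p_1,\ldots,p_n$. The observer of \cite{BTFB} provides estimates $\hat R,\hat p,\hat v,\hat p_i$ and an auxiliary gravity estimate $\hat g$. The errors are $\tilde R=R\hat R^\top$ and $\tilde z=z-\tilde R\hat z$ for $z\in\{p,v,g,p_i\}$. The translational error $x\in\mathbb R^N$, with $N=3n+6$, stacks the vectors $R^\top\tilde v$, $x_g:=R^\top\tilde g$, and $R^\top(\tilde p-\tilde p_i)$. With exact, bias-free measurements and the Riccati gain, the error system considered in \cite{BTFB} is
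\begin{align}
    \dot{\tilde R}&=\tilde R\bigl[-k_R(\tilde R^\top g\times g)-\Upsilon x\bigr]_\times,\label{eq:R}\\
    \dot x&=\bigl(A-PC^\top Q^{-1}C\bigr)x,\label{eq:x}
\end{align}
where $\Upsilon x=k_R\,g\times\hat Rx_g$. The reduced attitude $\breve g:=\tilde R^\top g\in\mathbb S^2_g$ then obeys
\begin{equation}\label{eq:g}
    \dot{\breve g}=k_R[\breve g\times g]_\times\breve g-[\breve g]_\times\Upsilon x.
\end{equation}
The matrix $A(t)$ is built from the angular velocity, and $C(t)$ from the relative-position, stereo, or monocular measurement model. Neither depends on the estimates, and their entries play no role below. The hypotheses of \cite[Theorem~1]{BTFB}, including the standing conditions that accompany its CRE, are the following.

\begin{assum}\label{as}
    The matrices $A$ and $C$ are continuous and bounded, and $(A,C)$ is uniformly observable. There are positive constants such that $v_mI\leq V(t)\leq v_MI$ and $q_mI\leq Q(t)\leq q_MI$ for all $t\geq0$.
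\end{assum}

\subsection{Objective}
We want to show that $(\breve g,x)=(g,0)$ is almost globally asymptotically stable for \eqref{eq:x}--\eqref{eq:g}. This means that it is Lyapunov stable and attracts all initial conditions outside a set of measure zero in $\mathbb S^2_g\times\mathbb R^N$. Because $\Upsilon$ contains $\hat R$, the trajectory of $\breve g$ also depends on the initial yaw, that is, on the choice of $\tilde R(0)$ with $\tilde R(0)^\top g=\breve g(0)$. We will find one null set that serves for all these choices.

\section{Stability Analysis}\label{s:main}
We begin with the translational subsystem. The following fact is classical, and \cite{BTFB,Bouazza} obtain it by quoting two-sided bounds on $P$ (see \cite{Bucy,Pengov}). We include a proof to keep the paper self-contained.

\begin{lem}\label{lem:x}
    Under Assumption~\ref{as}, the solution of \eqref{eq:cre} exists for all $t\geq0$, and there are $c,\rho>0$ such that every solution of \eqref{eq:x} satisfies $\|x(t)\|\leq c\exp(-\rho t)\|x(0)\|$.
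\end{lem}

\noindent\textit{Proof sketch:} Uniform observability bounds $P$ from above, and this bound makes $x^\top P^{-1}x$ decay exponentially. Appendix~\ref{app:x} gives the details.

\medskip
We now turn to the attitude. Since $\hat Rx_g=\tilde R^\top\tilde g$, equation \eqref{eq:R} can be written as
\begin{equation}\label{eq:R2}
    \dot{\tilde R}=\tilde R\bigl[-k_R\bigl(\tilde R^\top(g-\tilde g)\bigr)\times g\bigr]_\times.
\end{equation}
The signal $\tilde g(t)=R(t)x_g(t)$ is determined by $x(0)$ and does not depend on $\tilde R(0)$. With $\kappa:=k_R\|g\|^2$, consider the \emph{linear} equation
\begin{equation}\label{eq:lin}
    \dot q=-\kappa\Pi q+F(t)q,\qquad F(t)q:=\tfrac12k_R\,\tilde g(t)\,q\,g.
\end{equation}

\begin{lem}\label{lem:lift}
    Let $q$ solve \eqref{eq:lin} with $q(0)\neq0$ and $\mathcal R(q(0))=\tilde R(0)$. Then, for all $t\geq0$, one has $\tilde R=\mathcal R(q)$ and
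    \begin{equation}\label{eq:dist}
        \|\breve g-g\|=2\|g\|\,\frac{\|\Pi q\|}{\|q\|}.
    \end{equation}
\end{lem}

\begin{proof}
    By linearity, $q$ never vanishes. Equations \eqref{eq:Pi} and \eqref{eq:lin} give
    \begin{equation*}
        2q^{-1}\dot q=-\kappa-k_R\bigl(q^{-1}(g-\tilde g)q\bigr)g,
    \end{equation*}
    whose vector part is $-k_R(\mathcal R(q)^\top(g-\tilde g))\times g$. By \eqref{eq:kin}, $\mathcal R(q)$ solves \eqref{eq:R2}, so it equals $\tilde R$ by uniqueness. Hence $\breve g=q^{-1}gq$ and $q(\breve g-g)e=2\|g\|\Pi q$. Taking norms gives \eqref{eq:dist}.
\end{proof}

Lemma~\ref{lem:lift} involves no approximation and covers every initial attitude. It leads to the following result, whose first assertion is \cite[Theorem~1]{BTFB}.

\begin{thm}\label{thm:main}
    Let Assumption~\ref{as} hold and let $k_R>0$. Then $(\breve g,x)=(g,0)$ is almost globally asymptotically stable for \eqref{eq:x}--\eqref{eq:g}. More precisely, it is stable, and there is a closed set $\mathcal N\subset\mathbb S^2_g\times\mathbb R^N$ of measure zero with the following property. If $(\breve g(0),x(0))\notin\mathcal N$, then, for any initial yaw, $(\breve g,x)$ converges exponentially to $(g,0)$ and $\tilde R$ converges to a constant rotation about $g$.
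\end{thm}

\noindent\textit{Proof sketch:} By Lemma~\ref{lem:x}, $F$ is integrable. Solutions of \eqref{eq:lin} therefore stay close to those of $\dot q=-\kappa\Pi q$ when $x(0)$ is small or the starting time is large. The first case gives stability. The second shows that $q(t)$ has a limit $q_\infty\in\ker\Pi$ and that the linear map $q(0)\mapsto q_\infty$ has rank two. Outside its kernel, \eqref{eq:dist} gives $\breve g\to g$. Appendix~\ref{app:main} contains the full argument.

\begin{rmk}
    One may also read \eqref{eq:R} and \eqref{eq:g} with $\Upsilon(t)$ as a prescribed bounded continuous matrix. The same proof covers this reading. In \eqref{eq:lin}, take $F(t)q:=-\frac12q\,(\Upsilon(t)x(t))$. The vector part of $2q^{-1}\dot q$ becomes $-k_R(\mathcal R(q)^\top g\times g)-\Upsilon x$, so Lemma~\ref{lem:lift} still holds. Appendix~\ref{app:main} then applies with $k_R\|g\|$ replaced by $\sup_t\|\Upsilon(t)\|$ in \eqref{eq:eps}.
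\end{rmk}

\begin{rmk}
    Although the theorem does not require it, stability is uniform in the initial time $t_0$. This time enters the stability estimate only through the factor $\|P(t_0)^{-1}\|^{1/2}$ in $c$. That factor is bounded, because \eqref{eq:cre} shows that $\theta=\operatorname{tr}P^{-1}$ satisfies $\dot\theta\leq2\|A\|\theta+N\|C\|^2/q_m-v_m\theta^2/N$, which is negative for large $\theta$.
\end{rmk}

\section{Conclusions}\label{s:con}
We have reproved the almost global stability theorem of \cite{BTFB} under its original assumptions of exact measurements, bounded continuous coefficients, uniform observability, and bounded, uniformly positive-definite weights. Once the unit-length constraint on the error quaternion is dropped, the cascade is solved by integrating two linear equations in succession. Stability, convergence, and the size of the exceptional set all follow from one estimate on the second equation. The argument relies on the translational error being independent of the attitude error, and it does not address IMU biases.

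\appendices

\section{Proof of Lemma~\ref{lem:x}}\label{app:x}
Equation \eqref{eq:cre} has the form $\dot P=BP+PB^\top+V$ with $B=A-\frac12PC^\top Q^{-1}C$. Hence, as long as it exists, $P(t)\geq\Phi_B(t,0)P(0)\Phi_B(t,0)^\top>0$, where $\Phi_B$ is the transition matrix of $B$.

To bound $P$ from above, we use the standard duality between estimation and control. If $\dot\lambda=-A^\top\lambda+C^\top u$ and $y=CP\lambda$, completing the square gives
\begin{align}
    \tfrac{d}{dt}(\lambda^\top P\lambda)&=\lambda^\top V\lambda+2u^\top y-y^\top Q^{-1}y\nonumber\\
    &\leq\lambda^\top V\lambda+u^\top Qu.\label{eq:dual}
\end{align}
Taking $u=0$ and an arbitrary terminal value of $\lambda$ bounds $P$ on bounded intervals, so $P$ exists for all $t\geq0$. Next, for $s\geq0$ and a unit vector $\xi$, take $\lambda(s)=0$ and
\begin{equation*}
    u(\tau)=C(\tau)\Phi(\tau,s)G(s)^{-1}\Phi(s+\delta,s)^\top\xi.
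\end{equation*}
Integrating $\frac{d}{d\tau}(\Phi(\tau,s)^\top\lambda)=\Phi(\tau,s)^\top C^\top u$ shows that $\lambda(s+\delta)=\xi$. By Assumption~\ref{as}, $u$ and $\lambda$ are bounded on $[s,s+\delta]$ independently of $s$ and $\xi$. Integrating \eqref{eq:dual} over this interval therefore bounds $\xi^\top P(s+\delta)\xi$ uniformly. Thus $P(t)\leq p_MI$ for some $p_M$ and all $t\geq0$.

Finally, as in \cite{BTFB,Bouazza}, let $W=x^\top P^{-1}x$. Equations \eqref{eq:cre} and \eqref{eq:x}, together with $P^{-2}\geq P^{-1}/p_M$, give
\begin{equation*}
    \dot W=-x^\top\bigl(P^{-1}VP^{-1}+C^\top Q^{-1}C\bigr)x\leq-\frac{v_m}{p_M}W.
\end{equation*}
Since $\|x\|^2\leq p_MW$, the lemma holds with $\rho=v_m/(2p_M)$ and $c=(p_M\|P(0)^{-1}\|)^{1/2}$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Since $\|\tilde g\|\leq\|x\|$, Lemma~\ref{lem:x} gives
\begin{equation}\label{eq:eps}
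    \|F(t)\|\leq\varepsilon(t):=\tfrac12k_R\|g\|\,c\exp(-\rho t)\|x(0)\|.
\end{equation}
Set $\gamma(s):=\exp\bigl(\int_s^\infty\varepsilon\bigr)-1$. This function decays exponentially in $s$, uniformly for bounded $x(0)$, and $\gamma(0)\to0$ as $x(0)\to0$.

Because $\Pi\geq0$, solutions of \eqref{eq:lin} satisfy $\frac{d}{dt}\|q\|^2\leq2\varepsilon\|q\|^2$. Hence $\|q(\tau)\|\leq\exp\bigl(\int_s^\tau\varepsilon\bigr)\|q(s)\|$ for $\tau\geq s$. The unperturbed flow
\begin{equation*}
    T(t):=\exp(-\kappa t\Pi)=(I-\Pi)+\exp(-\kappa t)\Pi
\end{equation*}
has norm one for $t\geq0$. Variation of constants therefore gives, for all $t\geq s\geq0$,
\begin{equation}\label{eq:key}
    \|q(t)-T(t-s)q(s)\|\leq\int_s^t\!\varepsilon\|q\|\,d\tau\leq\gamma(s)\|q(s)\|.
\end{equation}
Each part of the theorem follows from this inequality.

\subsubsection*{Stability}
Choose $q(0)\in\mathbb S^3$ representing $\tilde R(0)$, and put $d=\|\Pi q(0)\|+\gamma(0)$. By \eqref{eq:dist}, $d\to0$ as $(\breve g(0),x(0))\to(g,0)$. Inequality \eqref{eq:key} with $s=0$ gives $\|\Pi q(t)\|\leq d$ and $\|q(t)\|\geq1-d$. For $d<1$, it follows that $\|\breve g(t)-g\|\leq2\|g\|d/(1-d)$ for all $t\geq0$. Together with $\|x(t)\|\leq c\|x(0)\|$, this proves stability.

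\subsubsection*{Convergence}
For $t\geq2s$, inequality \eqref{eq:key} yields
\begin{equation*}
    \|q(t)-(I-\Pi)q(s)\|\leq\bigl(\gamma(s)+\exp(-\kappa s)\bigr)\|q(s)\|,
\end{equation*}
where $\|q(s)\|\leq(1+\gamma(0))\|q(0)\|$. The right-hand side decays exponentially in $s$, uniformly for bounded $(q(0),x(0))$. By the Cauchy criterion, $q(t)$ converges exponentially to some $q_\infty\in\ker\Pi$. This limit is linear in $q(0)$ and, by locally uniform convergence, continuous in $(q(0),x(0))$. If $q_\infty\neq0$, Lemma~\ref{lem:lift} shows that $\breve g\to g$ exponentially and that $\tilde R\to\mathcal R(q_\infty)$, which consequently fixes $g$.

\subsubsection*{The exceptional set}
Fix $x(0)$ and choose $s$ with $\gamma(s)<1$. The solutions with $q(s)\in\ker\Pi$ form a two-dimensional space, on which \eqref{eq:key} gives $\|q_\infty\|\geq(1-\gamma(s))\|q(s)\|$. The linear map $q(0)\mapsto q_\infty\in\ker\Pi$ thus has rank two, and its kernel meets $\mathbb S^3$ in a circle.

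Let $\mathcal N$ be the set of pairs $(q(0)^{-1}g\,q(0),x(0))$ with $q(0)\in\mathbb S^3$ and $q_\infty=0$. It is closed, because $q_\infty$ is continuous and $\mathbb S^3$ is compact. For each $x(0)$, its section in $\mathbb S^2_g$ is the image of a circle under a smooth map, and so has zero area. By Fubini's theorem, $\mathcal N$ has measure zero. If $(\breve g(0),x(0))\notin\mathcal N$, then $q_\infty\neq0$ for every choice of initial yaw. The preceding step and Lemma~\ref{lem:x} then give the claimed convergence.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BTFB} M.~Boughellaba, A.~Tayebi, J.~R. Forbes, and S.~Berkane, ``Nonlinear observer design for visual-inertial odometry,'' arXiv:2601.07156, 2026.

\bibitem{Mahony} R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~5, pp.~1203--1218, 2008.

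\bibitem{Angeli} D.~Angeli and L.~Praly, ``Stability robustness in the presence of exponentially unstable isolated equilibria,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, no.~7, pp.~1582--1592, 2011.

\bibitem{Benallegue} M.~Benallegue, A.~Benallegue, R.~Cisneros, and Y.~Chitour, ``Velocity-aided IMU-based attitude estimation,'' arXiv:2002.10205, 2020.

\bibitem{Bouazza} T.~Bouazza, S.~Berkane, and T.~Hamel, ``A geometric observer for visual-inertial odometry using optical-flow constraints,'' arXiv:2611.20098, 2026.

\bibitem{Shuster} M.~D. Shuster and S.~D. Oh, ``Three-axis attitude determination from vector observations,'' \emph{Journal of Guidance and Control}, vol.~4, no.~1, pp.~70--77, 1981.

\bibitem{Helmke} U.~Helmke and J.~B. Moore, \emph{Optimization and Dynamical Systems}. London: Springer, 1994.

\bibitem{Mitikiri} Y.~Mitikiri and K.~Mohseni, ``Analytic solutions to two quaternion attitude estimation problems,'' arXiv:1901.08905, 2019.

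\bibitem{Berkane} S.~Berkane and A.~Tayebi, ``On the design of attitude observers on the special orthogonal group $SO(3)$,'' arXiv:1606.06208, 2016.

\bibitem{Markdahl} J.~Markdahl, J.~Hoppe, L.~Wang, and X.~Hu, ``A geodesic feedback law to decouple the full and reduced attitude,'' \emph{Systems \& Control Letters}, vol.~102, pp.~32--41, 2017.

\bibitem{Lipton} M.~Lipton, R.~Mirollo, and S.~H. Strogatz, ``The Kuramoto model on a sphere: Explaining its low-dimensional dynamics with group theory and hyperbolic geometry,'' arXiv:1907.07150, 2019.

\bibitem{Levinson} N.~Levinson, ``The asymptotic nature of solutions of linear systems of differential equations,'' \emph{Duke Mathematical Journal}, vol.~15, no.~1, pp.~111--126, 1948.

\bibitem{Bucy} R.~S. Bucy, ``The Riccati equation and its bounds,'' \emph{Journal of Computer and System Sciences}, vol.~6, no.~4, pp.~343--353, 1972.

\bibitem{Pengov} M.~Pengov, E.~Richard, and J.-C. Vivalda, ``On the boundedness of the solutions of the continuous Riccati equation,'' \emph{Journal of Inequalities and Applications}, vol.~6, no.~6, pp.~641--649, 2001.

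\end{thebibliography}

\end{document}
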